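# A Birthday Law for Kernel Readouts of Reservoir Memory Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Reservoir memory machines add a write-once memory to a fixed recurrent network. They can simulate every finite state machine, and they are trained by convex optimization. We determine how large a linear or kernel readout must be for such a simulation. The target is a uniformly random Moore machine with $N$ states over a fixed alphabet of $k\ge2$ letters. We allow any reservoir and normalized kernel chosen independently of the target, any number of memory rows, and any addressing that recalls a row only in the machine state in which it was written. The cost is the squared norm of the readout.

On uniformly random inputs of length $H$, with $\sqrt N\ll H\ll N/\log^2N$, the best mean square error at the worst time step that cost $k^{(x+o(1))\sqrt N}$ permits tends to $e^{-x^2/2}$. The lower bound also holds for all longer inputs. Without memory, cost $k^{(1-o(1))H}$ is needed in the same range to beat the zero predictor by a constant. Finally, unit margin on all inputs costs $k^{\Theta(N)}$ for almost every target, even with memory.

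## 1 Introduction

A reservoir memory machine (RMM) is an echo state network that can store its state and restore it later (Paaßen et al., 2021). Only an address classifier and a readout are trained, by a support vector machine and by linear regression. Paaßen et al. prove that RMMs can simulate every Moore machine, and they learn random four-state machines from little data. Their proof, however, uses nearest neighbor classifiers with one prototype for every cycle-free input. This leaves open whether a better reservoir, a better kernel, or more memory would make the simulation efficient for large machines.

In this work, we show that none of these does, provided the addresses are consistent with the states of the simulated machine. Such a memory cannot be read until a state repeats, which takes about $\sqrt N$ steps in a random machine with $N$ states. We prove that, until then, a kernel readout can do essentially nothing better than a lookup table. Conversely, once states repeat, the memory keeps shortening the word that the readout has to decode. The two effects meet in an exact error curve.

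We measure cost by the squared norm of the readout. A lower bound on this cost yields lower bounds on the training data of regularized kernel methods and on the neurons of networks with bounded linear output. For uniformly random Moore machines and consistent addresses, we contribute:

- an exact limit $e^{-x^2/2}$ for the worst-time error at cost $k^{(x+o(1))\sqrt N}$ on random inputs of length $\sqrt N\ll H\ll N/\log^2N$, attained by the original addressing of Paaßen et al. (Theorem 1),
- a proof that networks without memory need cost $k^{(1+o(1))H}$ on the same inputs, so that the memory can reduce the exponent from almost $N$ to order $\sqrt N$ (Theorem 2), and
- a proof that unit margin on all inputs costs $k^{\Theta(N)}$ for almost every machine (Theorem 3).

## 2 Background and Related Work

### 2.1 Reservoir Memory Machines

Fix an alphabet $\Sigma$ of $k\ge2$ letters. For our purposes, a *reservoir* is a map $f:\Sigma\times\mathbb R^n\to\mathbb R^n$ with an initial state $h_0$. It is *contractive* if every $f(a,\cdot)$ is a contraction. We write $F(u)$ for the state reached from $h_0$ on the word $u$ without any memory.

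An RMM adds $L$ initially empty rows and a classifier $c:\mathbb R^n\to\{0,\dots,L\}$. On input $w_1w_2\dots$ it computes
$$\tilde h_t=f(w_t,h_{t-1}),\qquad a_t=c(\tilde h_t).$$
If $a_t>0$ and row $a_t$ is occupied, the RMM *reads*: $h_t$ becomes the content of that row. Otherwise $h_t=\tilde h_t$, and this state is written to row $a_t$ if $a_t>0$. The initial state is written to row $a_0=c(h_0)$ if $a_0>0$. Every state of an RMM therefore has the form $F(u)$.

### 2.2 Random Finite State Machines

Our target $A$ is a Moore machine with states $Q=\{1,\dots,N\}$ and start state $q_0=1$. All transitions $\delta(q,a)\in Q$ and outputs $\rho(q)\in\{-1,1\}$ are independent and uniform. This is a scaled-up version of the finite state benchmark of Paaßen et al. We write $q\cdot u$ for the state reached from $q$ on $u$, and we set $q_t=q_0\cdot w_1\dots w_t$ and $z_t=\rho(q_t)$. A word of length $T$ is *simple* if $q_0,\dots,q_T$ are distinct. All limits are for $N\to\infty$, and "whp" means with probability tending to one.

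The closest lower bound that we know is due to Angluin et al. (2010). They embed parities in random automata and obtain a superpolynomial statistical query bound for adversarial input distributions. Giapitzakis et al. (2025) treat uniform inputs, but for machines built from transpositions over a growing alphabet. Our bounds concern kernel readouts rather than statistical queries. They cover uniform machines on uniform inputs over any fixed alphabet, where they determine the exponent, and they account for the memory.

The obstacle we find belongs to the architecture. Angluin and Chen (2015) learn random automata efficiently from uniform words with state labels. Fish and Reyzin (2017) raised the problem without state labels, for which Cheng (2026) reports a polynomial-time algorithm.

### 2.3 Kernel Methods and their Limits

A single kernel can make all regular languages linearly separable (Kontorovich and Nadler, 2009), so the relevant question is the norm of the separator. Norm lower bounds usually come from families of nearly orthogonal targets (Forster, 2002; Kamath et al., 2020). If the target is not of this kind, one can use an auxiliary function that correlates with it (Sherstov, 2011). We follow that strategy. Our difficulty is that the auxiliary function must vanish on every word on which the memory could be read, and this set of words depends on the target.

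## 3 Method

We first define our cost measure. We then construct the auxiliary function and describe where states repeat in a random machine. Last, we provide the construction for our upper bounds.

### 3.1 Schemes and their Cost

**Definition 1 (Consistent addresses).** An RMM is *consistent* with $A$ if, on every input, $a_s=a_t>0$ implies $q_s=q_t$.

The choice $a_t=q_t$ of Paaßen et al. is consistent. So are addressings that use several rows per state, skip states, or allocate rows differently on different inputs. Consistency is automatic whenever $q_t$ is a function of $h_t$. Our lower bounds use only one consequence: *a consistent RMM never reads on a simple word $w$, and hence ends in the state $F(w)$.*

**Definition 2 (Schemes).** A *scheme* fixes a reservoir and a map $\phi$ from $\mathbb R^n$ to a Hilbert space, with $\|\phi(F(u))\|\le1$ for all words $u$. Both may depend on $N$ but not on $A$. For each $A$, the scheme then chooses a number of rows, a consistent classifier, and a vector $\theta_A$. Its output is $y_t=\langle\theta_A,\phi(h_t)\rangle$. Its *cost* is $\max_A\|\theta_A\|^2$, and its *error up to time $H$* is
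$$\mathrm{err}_H=\max_{t\le H}\ \mathbb E\,(y_t-z_t)^2,$$
where the expectation is over $A$ and independent uniform input letters.

The zero readout has error $1$. The classifier is unrestricted and is not charged. The cost controls two practical resources.

*Training data.* Suppose $\theta_A$ minimizes $\lambda\|\theta\|^2$ plus the sum of squared or hinge losses over $m$ labeled time steps. Comparison with $\theta=0$ shows that the cost is at most $m/\lambda$. This holds even if a teacher who knows $A$ selects the data.

*Neurons.* Suppose a contractive reservoir has $n$ neurons and linear readouts bounded by $Y$ on all states $F(u)$. By John's theorem (1948), a symmetric convex body in dimension $n$ lies between $\mathcal E/\sqrt n$ and $\mathcal E$ for some centered ellipsoid $\mathcal E$. Apply this to the closed convex hull of the states $\pm F(u)$ within their span, and let $\phi$ map $\mathcal E$ linearly to the unit ball. This gives a scheme of cost at most $nY^2$.

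### 3.2 Switching Two Walks

We will use the following form of the Chernoff bound. For every $\gamma>0$ there is a $\beta>0$ such that, for at most $T$ independent trials with success probability $1/k$,
$$\Pr[\text{at least }(1-\beta)T\text{ successes}]\le k^{-(1-\gamma)T}.\tag{1}$$

Draw a word $w\in\Sigma^T$ and a state $v$ uniformly, and read $w$ from both $q_0$ and $v$. We call the two walks $q_0,\dots,q_T$ and $p_0,\dots,p_T$.

**Definition 3 (Free times).** A time $i\in\{0,\dots,T\}$ is *free* if $q_i$ and $p_i$ each occur only once among these $2T+2$ states. For $\eta\ge0$, let $E_\eta$ be the event that at most $\eta T$ times are not free, and set
$$\chi(A,w,v)=\mathbf 1[E_\eta]\,\big(\rho(q_T)-\rho(p_T)\big).$$

In particular, $E_0$ says that all $2T+2$ states are distinct, which makes $w$ simple.

To *switch* at a free time $i<T$ means to exchange the values $\delta(q_i,w_{i+1})$ and $\delta(p_i,w_{i+1})$. Neither transition is used at any other time, so the two walks just exchange their tails. The unordered pairs $\{q_j,p_j\}$ and the free times stay the same, while $\chi$ changes sign.

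**Lemma 1.** *For every $\gamma>0$ and every sufficiently small $\varepsilon>0$ the following holds. If $1/\varepsilon\le T\le\varepsilon N$ and $0\le\eta\le\varepsilon$, then every map $\Phi$ from $\Sigma^T$ to the unit ball of a Hilbert space satisfies*
$$\mathbb E_A\big\|\mathbb E_{w,v}[\chi\,\Phi(w)]\big\|^2\le k^{-(1-\gamma)T}.$$

*Proof.* Choose $\beta$ such that (1) holds with $\gamma/2$ and $6\beta$ in place of $\gamma$ and $\beta$. Let $\varepsilon\le\beta$ satisfy $4(4\varepsilon)^\beta\le1/k$ and $k^{\gamma/(2\varepsilon)}\ge8$.

Let $(w',v')$ be an independent copy of $(w,v)$, with event $E'_\eta$ and function $\chi'$. We call its two walks the *probes*. Expanding the square bounds the left side by $\mathbb E_{w,v,w',v'}|\mathbb E_A\,\chi\chi'|$.

Let $C$ be the event that, for every free time $i<T$ of $(w,v)$, the probes use one of the transitions $(q_i,w_{i+1})$ and $(p_i,w_{i+1})$. If $C$ fails, switch at the smallest $i$ that violates it. This leaves the probes and the choice of $i$ unchanged. It is thus an involution on the machines outside $C$, and it negates $\chi\chi'$. These machines cancel, so the left side is at most $4\Pr[E_\eta\cap E'_\eta\cap C]$.

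To bound this probability, condition on $w'$ and $v'$, on state sequences $(q_i)$ and $(p_i)$ that satisfy $E_\eta$, and on the letters $w_{i+1}$ at non-free times $i$. The letters at free times are then independent and uniform. Indeed, changing one of them affects neither the compatibility of the prescribed transitions nor their number. We may generate $\delta$ from an independent uniform table $\delta^\circ$ by overwriting the transitions of the two walks. Let $S$ be the set of their states, so that $|S|\le4T$.

Now run the probes one after the other. When a probe is the first to depart from $\{q_i,p_i\}$ for a free time $i<T$, we reveal $w_{i+1}$ and call this step a *guess*. The guess succeeds if the probe's letter equals $w_{i+1}$. Given the past, this has probability $1/k$. On $C$, there are between $(1-\eta)T$ and $T$ guesses.

Let $X$ count the distinct entries of $\delta^\circ$ that the probes use and whose value lies in $S$. The probes use at most $2T$ entries, and each new entry is uniform. Hence
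$$\Pr[X>\beta T]\le4^T(4\varepsilon)^{\beta T}\le k^{-T}.$$
On $E'_\eta$, all but $2\eta T$ probe steps use a transition that no other probe step uses. Therefore, at most $X+2\eta T$ probe steps use $\delta^\circ$ and land in $S$.

Consider a failed guess that is not the last guess of its probe. Take the first step, from the failed one onward, that lands in $S$. This step comes before the next guess. It also uses $\delta^\circ$, because it either is the failed step or departs from outside $S$. So there are at most $X+2\eta T+2$ failed guesses. If $X\le\beta T$, this is at most $5\beta T$, and at least $(1-6\beta)T$ guesses succeed. By (1),
$$4\Pr[E_\eta\cap E'_\eta\cap C]\le4\big(k^{-T}+k^{-(1-\gamma/2)T}\big)\le k^{-(1-\gamma)T}.\qquad\square$$

### 3.3 Repeated States

Next, we need to know that the two walks rarely repeat a state and do not merge. Quattropani and Sau (2022) study meetings of walks that read independent words. Our walks read the same word, so we give a separate argument.

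We sample either the walk from $q_0$ alone or both walks together, as follows. A *node* is a pair of a walk and a time. Number the nodes $0,1,2,\dots$ in order of time, starting with the node of $q_0$. Give every node $a$ an independent uniform number $U_a\in\{0,\dots,N-1\}$.

If a node $a>0$ is reached by a transition that was used before, its state is already determined. Otherwise, and also for the start of the second walk, we apply this rule. If $U_a<a$ and node $U_a$ is the first visit to its state, then $a$ receives that state. If not, $a$ receives a uniformly random unvisited state. As long as there are at most $N$ nodes, every state has probability $1/N$, so the law is correct.

Whenever $U_a<a$, we call $\{a,U_a\}$ a *chord*, whether or not it was used. The chords are independent of $w$. Set $\ell=\lceil3\log_2N\rceil$ and $\Lambda=4\ell^2$. Distances between nodes always refer to their times.

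**Lemma 2.** *If $T=o(N/\log^2N)$, the following holds whp.*

1. *The endpoints of every chord are more than $\Lambda$ apart.*
2. *Let $t\le T$, and suppose that two distinct nodes up to time $t$ have the same state. Then their times differ, and each is within $\Lambda$ of an endpoint of a chord whose endpoints both have time at most $t$.*

The proof is in the appendix. The expected number of chords is $O(T^2/N)$, and $\Lambda T/N\to0$. Markov's inequality therefore gives
$$\Pr[q_T=p_T]\to0\qquad\text{and}\qquad\Pr[E_\eta]\to1\ \text{ for every fixed }\eta>0.\tag{2}$$

We can now turn Lemma 1 into an error bound. Let $\bar v$ be a further uniform state, let $\bar p_0,\dots,\bar p_T$ be its walk on the same word $w$, and let $\bar E_\eta$ be the event of Definition 3 for $(w,\bar v)$. By symmetry among the states, (2) also applies to the pair of walks from $v$ and $\bar v$.

**Lemma 3.** *Let $\alpha<1$, let $T\to\infty$ with $T=o(N/\log^2N)$, and let $\eta\ge0$ be a sufficiently small constant. Consider schemes of cost at most $k^{\alpha T}$ for which $E_\eta$ implies $h_T=F(w)$. If $\Pr[E_\eta]$ is bounded away from zero, then*
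$$\mathbb E(y_T-z_T)^2\ge\frac{(\Pr[E_\eta]-o(1))^2}{\Pr[E_\eta\cap\bar E_\eta]+o(1)}.$$

*Proof.* Set $\psi(A,w)=\mathbb E_v\chi$. Wherever $\psi\neq0$, we have $y_T=\langle\theta_A,\phi(F(w))\rangle$. Lemma 1 with $\gamma=(1-\alpha)/2$ and the Cauchy–Schwarz inequality give
$$|\mathbb E\,\psi y_T|\le\big(k^{\alpha T}k^{-(1-\gamma)T}\big)^{1/2}=o(1).$$
Averaging over $\rho$ and using (2), we obtain
$$\mathbb E\,\psi z_T=\Pr[E_\eta,\ q_T\ne p_T]=\Pr[E_\eta]-o(1).$$
Further, the average of $(\rho(q_T)-\rho(p_T))(\rho(q_T)-\rho(\bar p_T))$ over $\rho$ is at most $1+\mathbf 1[p_T=\bar p_T]$. Hence $\mathbb E\psi^2\le\Pr[E_\eta\cap\bar E_\eta]+o(1)$. The claim follows from
$$\big(\mathbb E\,\psi(z_T-y_T)\big)^2\le\mathbb E\psi^2\cdot\mathbb E(z_T-y_T)^2.\qquad\square$$

### 3.4 Reduced Words

For the upper bounds we use $a_t=q_t$. As Paaßen et al. observe in their Lemma 1, the memory then removes cycles from the input.

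**Definition 4 (Reduced words).** Let $r_0$ be the empty word. If $t$ is the first visit to $q_t$, set $r_t=r_{t-1}w_t$. Otherwise, set $r_t=r_s$, where $s$ is the first visit to $q_t$.

The word $r_t$ is simple and satisfies $q_0\cdot r_t=q_t$. In particular, $|r_t|\le N-1$.

**Lemma 4.** *For every $d$ there is a scheme of cost at most $2k^d$ with $a_t=q_t$, a contractive reservoir of at most $2k^d+1$ neurons, and a linear readout with values in $\{-1,0,1\}$ on all states $F(u)$, such that $y_t=z_t$ if $|r_t|\le d$ and $y_t=0$ otherwise. Without memory, the same readout gives $y_t=z_t$ for all $t\le d$.*

*Proof.* We use rectified linear neurons and one-hot inputs. There is one neuron $h[u]$ for each word $u$ of length at most $d$. The neuron of the empty word is $1$ at time zero and $0$ afterwards. All others start at zero and follow
$$h[ua]\leftarrow\max\Big\{0,\ \tfrac1{2k}h[u]+\mathbf 1[w_t=a]-1\Big\}.$$
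One further neuron starts at zero and follows $g\leftarrow(g+w_t)/(k+1)$, where we number the letters $1,\dots,k$. The recurrent weight matrix has spectral norm below one, so the reservoir is contractive.

The neuron $g$ holds the reversed input in base $k+1$. Thus $F$ is injective, and we can define $c(F(u))=q_0\cdot u$. Induction on $t$ gives $a_t=q_t$ and $h_t=F(r_t)$.

Set $\phi(h)=((2k)^{|u|}h[u])_{|u|\le d}$ and $\theta_A=(\rho(q_0\cdot u))_{|u|\le d}$. Then $\phi(F(u))$ is the basis vector of $u$ if $|u|\le d$, and zero otherwise. There are at most $2k^d$ words of length at most $d$, which proves all claims. $\square$

It remains to bound $|r_t|$, which is the depth of $q_t$ in the tree of first entrances. For independent uniform states, this is the tree of Aldous (1990) and Broder (1989), and its Rayleigh depth law is classical (see Evans et al., 2006). We transfer that law to walks in random automata.

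**Lemma 5.** *If $H=o(N/\log^2N)$, then $\Pr[|r_t|\ge d]\le e^{-d^2/(2N)}+o(1)$, uniformly in $d\ge0$ and $t\le H$.*

*Proof.* Sample one walk as in Section 3.3, so that nodes are times. Call $u$ a *jump* if $U_u<u$. Define $D_0=0$, let $D_u=D_{U_u}$ at jumps, and let $D_u=D_{u-1}+1$ otherwise.

First, we show by induction on $d$ that $\Pr[D_t\ge d]\le b_d:=\prod_{i=1}^d(1-i/N)$ for all $t\le H$. This is trivial if $d=0$ or $t<d$. Otherwise, a jump to a time below $d$ gives $D_t<d$, so
$$\Pr[D_t\ge d]\le\Big(1-\frac tN\Big)b_{d-1}+\frac{t-d}N\,b_{d-1}=b_d.$$
Since $b_d\le e^{-d^2/(2N)}$, it suffices to show that $|r_t|=D_t$ whp.

The *lineage* of $t$ starts at $t$ and repeatedly moves from $u$ to $U_u$ if $u$ is a jump, and to $u-1$ otherwise, until it reaches zero. Let $J_t$ be the expected sum of the jump times on it. We have $J_t\le2t$, because $J_0=0$ and, by induction,
$$J_t=\Big(1-\frac tN\Big)J_{t-1}+\frac{t^2}N+\frac1N\sum_{s<t}J_s\le2t.$$

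Call a jump $u$ *crowded* if $u$ or $U_u$ is within $2\Lambda$ of an endpoint of the chord of an earlier jump. The probability that $u$ is a crowded jump is at most
$$\frac uN\cdot\frac{2\Lambda u}N+\frac{u^2}{2N}\cdot\frac{2(4\Lambda+1)}N\le\frac{7\Lambda u^2}{N^2}.$$
This event depends only on $U_1,\dots,U_u$. The event that $u$ lies on the lineage depends only on $U_{u+1},\dots,U_t$; call its probability $\pi_u$. Since $J_t=\sum_u\pi_uu^2/N$, the lineage contains a crowded jump with probability at most $7\Lambda J_t/N=o(1)$.

Now assume that it contains none and that the conclusions of Lemma 2 hold. Let $u$ be a jump on the lineage, and suppose that $u+1,\dots,s$ are not jumps. We claim that
$$|r_s|=|r_{U_u}|+s-u.$$

By Lemma 2, we have $U_u+\Lambda<u$, and the states at the times $u-1$ and $U_u,\dots,U_u+\Lambda$ each occur only once before time $u$. Hence step $u$ uses a new transition, and $q_u=q_{U_u}$.

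Suppose that the steps $u+1,\dots,u+i$, with $u+i\le s$, all use old transitions. Then the state at time $u+i$ is a repeat, so Lemma 2 gives $i\le\Lambda$. At each of these steps, the only old transition available is the one taken on the first visit. Therefore $q_{u+i}=q_{U_u+i}$. Since $U_u+1,\dots,U_u+i$ are first visits, $|r_{u+i}|=|r_{U_u}|+i$.

The first step after $u$ that uses a new transition, if there is one up to time $s$, is not a jump and so reaches a new state. The same holds for every later step up to $s$. Each of these steps adds one letter to the reduced word, which proves the claim.

Before the first jump, all states are new. Induction along the lineage now gives $|r_t|=D_t$. $\square$

## 4 Results

### 4.1 Random Inputs with Memory

We are ready to prove our main result.

**Theorem 1.** *Fix $x>0$.*

*a) Every sequence of schemes (with consistent addresses) of cost at most $k^{(x+o(1))\sqrt N}$ satisfies, for every $s>x$ and $T=\lfloor s\sqrt N\rfloor$,*
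$$\mathbb E(y_T-z_T)^2\ge e^{-s^2/2}-o(1).$$
*In particular, $\mathrm{err}_H\ge e^{-x^2/2}-o(1)$ whenever $H/\sqrt N\to\infty$.*

*b) If $H=o(N/\log^2N)$, there are schemes with $a_t=q_t$ and cost at most $2k^{x\sqrt N}$ such that $\mathrm{err}_H\le e^{-x^2/2}+o(1)$. They use a contractive reservoir with $O(k^{x\sqrt N})$ neurons and a linear readout bounded by one.*

*Proof.* a) On $E_0$ the word $w$ is simple, so Lemma 3 applies with $\eta=0$ and any $\alpha\in(x/s,1)$. As long as all states are distinct, each step uses a new transition. Hence
$$\Pr[E_0]=\prod_{i=1}^{2T+1}\Big(1-\frac iN\Big)\to e^{-2s^2}.$$

To bound $\Pr[E_0\cap\bar E_0]$, reveal $w$ and the first two walks. Generate the third walk from independent uniform states $Z_0,\dots,Z_T$. Here $Z_0=\bar v$, and $Z_i$ is the target of step $i$ if that step uses a new transition. Otherwise, we call the step *old* and ignore $Z_i$.

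Before drawing $Z_i$, fix a set $R_i$ of exactly $T+1+i$ states that contains $q_0,\dots,q_T$ and $\bar p_0,\dots,\bar p_{i-1}$. Given the first two walks,
$$\Pr[Z_i\notin R_i\text{ for all }i]=\prod_{i=0}^T\Big(1-\frac{T+1+i}N\Big)\to e^{-3s^2/2}.$$

On $\bar E_0$, we can have $Z_i\in R_i$ only at old steps, and every old step reuses a transition of the walk from $v$. Fix $\zeta>0$. By (2) for the walks from $v$ and $\bar v$, the probability that $\bar E_0$ holds with more than $\zeta T$ old steps is $o(1)$.

Whether step $i$ is old is known before $Z_i$ is drawn. So the probability that $Z_i\in R_i$ at one of the first $\zeta T$ old steps is at most $\zeta T(2T+1)/N$, which tends to $2\zeta s^2$. Since $\zeta$ is arbitrary,
$$\Pr[E_0\cap\bar E_0]\le e^{-2s^2}e^{-3s^2/2}+o(1).$$
Lemma 3 now bounds the error from below by $e^{-4s^2}/e^{-7s^2/2}-o(1)=e^{-s^2/2}-o(1)$. Letting $s$ decrease to $x$ gives the bound on $\mathrm{err}_H$.

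b) Use Lemma 4 with $d=\lfloor x\sqrt N\rfloor$. The error at time $t$ equals $\Pr[|r_t|>d]$, which Lemma 5 bounds as claimed. $\square$

The limit $e^{-x^2/2}$ is the probability that $x\sqrt N$ birthdays among $N$ days are all different. By Section 3.1, an error below this limit by a constant requires $m/\lambda\ge k^{x\sqrt N}$ in kernel ridge regression, and $nY^2\ge k^{x\sqrt N}$ for a linear readout, once $N$ is large.

The same obstacle affects the support vector machine that Paaßen et al. train for the addresses, even if all earlier addresses are supplied correctly.

**Corollary 1.** *Fix a reservoir and $\phi$ as in Definition 2, and drive the memory with the true addresses $a_t=q_t$. Let $\sigma_q=\langle\theta_q,\phi(\tilde h_T)\rangle$ be class scores, where the $\theta_q$ depend only on $\delta$ and satisfy $\sum_q\|\theta_q\|^2\le k^{(x+o(1))\sqrt N}$. For $s>x$ and $T=\lfloor s\sqrt N\rfloor$, the multiclass hinge loss obeys*
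$$\mathbb E\max_{q\ne q_T}\,[1-\sigma_{q_T}+\sigma_q]_+\ge e^{-2s^2}-o(1).$$

*Proof.* The loss is at least $\mathbf 1[E_0](1-\sigma_{q_T}+\sigma_{p_T})$. Set $\theta_A=\sum_q\rho(q)\theta_q$, so that $\|\theta_A\|^2\le N\sum_q\|\theta_q\|^2$. On $E_0$ we have $\tilde h_T=F(w)$. Averaging over $\rho$, with $\eta=0$, gives
$$\mathbb E\big[\mathbf 1[E_0](\sigma_{q_T}-\sigma_{p_T})\big]=\mathbb E\big[\chi\,\langle\theta_A,\phi(F(w))\rangle\big].$$
This is $o(1)$ by Lemma 1, whereas $\Pr[E_0]\to e^{-2s^2}$. $\square$

### 4.2 Random Inputs without Memory

Although the cost in Theorem 1 is large, it is far below that of a plain echo state network.

**Theorem 2.** *Let $H\to\infty$ with $H=o(N/\log^2N)$, and let $\alpha<1$. Every sequence of schemes without memory and of cost at most $k^{\alpha H}$ has $\mathrm{err}_H\ge1-o(1)$. Cost $2k^H$ suffices for $\mathrm{err}_H=0$.*

*Proof.* Without memory, $h_H=F(w)$ for every $w$. Apply Lemma 3 with $T=H$ and a small constant $\eta>0$. By (2), $\Pr[E_\eta]\to1$, which gives the lower bound. The upper bound is Lemma 4 with $d=H$. $\square$

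For example, on inputs of length $N/\log^3N$, the memory lowers the cost of any constant error in $(0,1)$ from $k^{(1+o(1))N/\log^3N}$ to $k^{\Theta(\sqrt N)}$.

### 4.3 All Inputs

The simulation theorem of Paaßen et al. guarantees correct outputs on every input. Under this requirement, even long simple words that are very unlikely must be handled.

**Theorem 3.** *There is a constant $\kappa>0$, depending only on $k$, with the following property. For each $N$, fix a reservoir and $\phi$ as in Definition 2. Then whp over $A$, every consistent RMM whose readout $\theta$ achieves $z_ty_t\ge1$ on all inputs has $\|\theta\|^2\ge k^{\kappa N}$. Conversely, a scheme of cost at most $k^N$ simulates every $A$ exactly.*

*Proof.* The converse is Lemma 4 with $d=N-1$.

For the lower bound, choose $\varepsilon\le1/80$ so small that Lemma 1 holds with $\gamma=1/4$, and (1) holds with $\gamma=1/16$ and $\beta=40\varepsilon$. Let $T_0=\lfloor\varepsilon N/2\rfloor$, and let $T$ range over $T_0,\dots,2T_0$.

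With $\eta=0$, set $\nu_T=\mathbb E_{w,v}[\chi\,\phi(F(w))]$. By Lemma 1, Markov's inequality, and a union bound, whp $\|\nu_T\|\le k^{-T/4}$ for all $T$.

Call $(w,v)$ *good* if $E_0$ holds and $\rho(q_T)\ne\rho(p_T)$. Let $G_T$ be the fraction of good pairs for the machine $A$. We have $\chi=2z_T$ on good pairs and $\chi=0$ elsewhere. Good words are simple, so the margin condition yields
$$2G_T\le\langle\theta,\nu_T\rangle\le\|\theta\|\,k^{-T/4}.$$
It therefore suffices to show that whp $G_T\ge k^{-T/8}$ for some $T$. Then $\|\theta\|^2\ge k^{T_0/4}$, and $\kappa=\varepsilon/9$ works.

We find good pairs by a randomized depth-first search. Draw $v$, which whp differs from $q_0$. Give every word an independent uniform ordering of $\Sigma$, and start at the empty word. A *trial* extends the current word by its next untried letter and reveals the next state of both walks. It *fails* if these two states coincide or if either has been seen before. Otherwise, the search moves to the extended word. It backtracks when all letters of a word have been tried. We allow $2T_0$ trials.

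Every trial reveals two new transitions. Hence trial $j$ fails with conditional probability at most $(4j+1)/N\le5\varepsilon$. Whp none of the first $N^{1/3}$ trials fails. Together with the Chernoff bound for larger $j$, this shows that whp, for all $j\le2T_0$, at most $10\varepsilon j$ of the first $j$ trials fail.

The trials off the path to the current word form full $k$-ary trees whose leaves are the failures. After $j$ trials, there are thus at most $20\varepsilon j<j$ of them, so the search does not terminate early. Its final word has length at least $3T_0/2$. At most $40\varepsilon T_0$ of its letters are not first choices in their orderings.

The states along both walks of this word are distinct, and $\rho$ is independent of the search. So whp some prefix of length at least $T_0$ forms a good pair with $v$. We have shown that whp there is a good pair $(w,v)$, of some length $T$ in our range, with at least $(1-40\varepsilon)T$ first choices.

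The orderings are independent of $A$ and $v$. By (1) and a union bound, the conditional probability of this last event given $A$ is at most
$$\sum_Tk^T\,G_T\,k^{-15T/16}.$$
If $G_T<k^{-T/8}$ for all $T$, this sum is $o(1)$. That can therefore happen only for a vanishing fraction of the machines. $\square$

## 5 Conclusion

We determined what a consistently addressed memory contributes when a fixed reservoir with a kernel readout imitates a random Moore machine. On random inputs of length $\sqrt N\ll H\ll N/\log^2N$, it lowers the exponent of the cost from $H$ to order $\sqrt N$. No choice of reservoir, kernel, or number of rows improves on the error curve $e^{-x^2/2}$, which the addresses of Paaßen et al. already attain. Unit margin on all inputs remains exponentially expensive in $N$.

Several questions remain. We have not proved the upper bound of Theorem 1 for arbitrarily long inputs. Our lower bound concerns the worst time step and does not rule out a smaller error at much later times. We also do not know whether inconsistent addresses can help. Finally, our bounds do not cover trained recurrent weights or memory that is filled before the input arrives, so these are natural changes to try when scaling RMMs to large machines.

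## Appendix A: Proof of Lemma 2

We certify each equality of states by a path whose label cancels, in the spirit of graph folding (Stallings, 1983).

**Two typical properties.** The factors of length $\ell$ at two given positions of $w$ agree with probability $k^{-\ell}$, even if they overlap. Hence whp no factor of length $\ell$ occurs twice in $w$.

A *chain* is a sequence of distinct oriented chords in which the end of each is within $\Lambda$ of the start of the next. It is *closed* if the end of the last is also within $\Lambda$ of the start of the first. Any $j$ distinct pairs of nodes are all chords with probability at most $N^{-j}$. Set
$$\mu=(4\Lambda+2)(2T+2)/N=o(1).$$
The expected number of chains of length $j$ is at most $(2T+2)\mu^j$, and that of closed chains is at most $\mu^j$. So whp there is no closed chain and no chain of length $\ell$.

We assume these properties from now on. The absence of closed chains of length one is part 1 of the lemma. For part 2, discard all nodes after time $t$, together with their chords. This preserves the properties.

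**Routes.** Consider the graph on the nodes whose edges are the steps of the walks and the chords. A *route* is a walk in this graph that never immediately retraces an edge. It consists of pieces $P_0,\dots,P_j$ separated by chords $e_1,\dots,e_j$. Each piece runs forward or backward along one walk and may have length zero.

The *label* of a route is an element of the free group on $\Sigma$. A forward step contributes its letter, a backward step contributes the inverse, and a chord contributes nothing.

*Claim. If a route has trivial label and all its pieces have length at most $2\ell^2$, then no two pieces share a time, and all pieces have length at most $\ell^2$.*

First, suppose that $e_r$ and $e_s$ are the same chord, with $r<s$. If they have the same orientation, then $P_r$ and $P_s$ share a node. If they have opposite orientations, then $s>r+1$, because the route does not retrace an edge, and $P_r$ and $P_{s-1}$ share a node.

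Now suppose that $P_i$ and $P_{i'}$ share a time, with $i'-i>0$ minimal. By the previous paragraph, the chords $e_{i+1},\dots,e_{i'}$ are distinct. Since $\Lambda=4\ell^2$, they form a closed chain, which is a contradiction. So no two pieces share a time. All chords of the route are then distinct and form a chain, which implies $j<\ell$.

Because the label is trivial, cancellation matches each letter with an inverse letter, without crossings. No match lies within a single piece. Since matches do not cross, the letters matched between two given pieces form a contiguous block in each. These two blocks spell the same factor of $w$ at different positions, so they are shorter than $\ell$. Each piece consists of at most $j$ such blocks, which proves the claim.

**Linked nodes.** Call two nodes *linked* if they are joined by a route with trivial label whose pieces have length at most $\ell^2$. This relation is reflexive and symmetric, and it contains every chord.

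It is also transitive. Concatenating two such routes and deleting retraced edges gives a route with trivial label and pieces of length at most $2\ell^2$, to which the claim applies.

Likewise, suppose that two linked nodes are followed by the same letter. Adding one step at each end of their route and deleting retraced edges keeps the label trivial and lengthens a piece by at most two. By the claim, their successors are linked.

We now show by induction over the nodes that all nodes with the same state are linked. Suppose that a node $a$ repeats a state. It may have received that state through a chord, in which case it is linked to the first visit. Otherwise, it was reached by a transition that led to an earlier node $b$. Then the predecessors of $a$ and $b$ have the same state and are followed by the same letter, so $a$ is linked to $b$. In both cases, transitivity completes the induction.

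Finally, a route with trivial label between two distinct nodes contains a chord. Its first and last pieces share no time, so the two nodes have different times. These pieces have length at most $\ell^2\le\Lambda$, so each of the two nodes is within $\Lambda$ of an endpoint of a chord. $\square$
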